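\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\forget}{\textsc{Fair-Forgetting}}

\title{How Random Must Random Order Be?\\ A Characterization for Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

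\begin{document}
\maketitle

\begin{abstract}
Presenting an adversarial dataset in uniformly random order can make online learning as easy as learning from i.i.d.\ samples. We determine which other distributions over orders have this effect, and how much randomness it takes, for the class of all problems with full feedback and bounded losses.

First, we give an exact formula for the worst-case regret under every known distribution over orders. It implies that a distribution makes all i.i.d.-learnable problems learnable online if and only if it has few records, in a generalized sense. Second, we show that $\Theta(\log T)$ random bits are necessary and sufficient to recover the random-order rates up to logarithmic factors, for all problems at once. With $O(\log T\log\log T)$ bits, the worst-case regret is within a factor $1+\varepsilon$ of that of the uniform shuffle, which uses about $T\log T$ bits. Third, if the distribution is unknown and adversarial, and lacks an $\alpha$ fraction of the full entropy, then the worst-case regret is $\alpha T\pm o(T)$.
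\end{abstract}

\section{Introduction}

The order in which data arrives can decide whether it is possible to learn from it. An adversary who chooses $T$ labeled points on a line, together with their order, forces $T/2$ expected mistakes even if some threshold classifies all of them correctly \cite{Lit88}. If the same points arrive in uniformly random order, then $O(\log T)$ mistakes suffice. Bernasconi et al.\ \cite{BCC25} showed that this is a broad phenomenon. In several problems, including binary classification with any class of finite VC dimension, a uniformly random order essentially restores the i.i.d.\ regret rates. They conclude that a designer who controls the order should shuffle the data.

The uniform shuffle is only one distribution over orders, and it is the most random one. This leaves three questions about the range between random and adversarial order. \emph{Which distributions over orders make learning possible? How little randomness can be enough? How much randomness is always enough?} Kesselheim, Kleinberg and Niazadeh \cite{KKN15} asked the first two for secretary problems, and the survey of Gupta and Singla \cite[Section 5.2]{GS20} discusses reducing the randomness as a general direction for random-order models.

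\subsection{Our Results}

We answer the three questions for online learning with full feedback. We describe the difficulty of a problem by a \emph{profile} $R(n)$, which bounds the total leave-one-out regret on $n$ examples. Every concave bound on the random-order regret gives a profile, and a problem is i.i.d.-learnable exactly when it has a sublinear one. For a class of VC dimension $d$, one can take $R(n)=O(\sqrt{dn})$, and $R(n)\le d$ on realizable data.

In the first two results the learner knows the distribution $\mu$ of the order and sees the index of each arriving item, as happens when it shuffles the data itself. In the third it has neither piece of information.

\paragraph{The Exact Regret of Every Order} Let $P_i$ be the set of items that arrive no later than item $i$. Theorem~\ref{thm:exact} shows that the minimax regret under $\mu$, in the worst case over problems with profile $R$, is exactly
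\[
 V_R(\mu)=\max_{\varphi}\ \sum_{i=1}^T\E_\mu[\varphi(P_i,i)].
\]
The maximum is over nonnegative functions $\varphi(S,i)$ that do not increase when $S$ grows and that satisfy $\sum_{i\in S}\varphi(S,i)\le R(|S|)$. A single template, \forget, attains this value. As a consequence, all i.i.d.-learnable problems have sublinear regret if and only if, for every fixed $k$, the expected number of ``$k$-records'' is sublinear (Corollary~\ref{cor:records}).

\paragraph{Logarithmically Many Random Bits Suffice} The uniform shuffle minimizes $V_R$, but almost all of its randomness is unnecessary. We construct shuffles that depend on neither the problem nor the profile, with the following guarantees.
\begin{itemize}
\item With $M\le T$ possible orders, the regret per round is that of a learner holding $M^{1-o(1)}$ samples. No choice of $M$ orders does better than $M$ samples (Theorem~\ref{thm:few}).
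\item With $O(\log T)$ random bits, the regret is within a polylogarithmic factor of $V_R(\unif)$ (Theorem~\ref{thm:gauss}). Thresholds alone show that $\Omega(\log T)$ bits are necessary.
\item With $O_\varepsilon(\log T\log\log T)$ random bits, the regret is at most $(1+\varepsilon)V_R(\unif)+3$ (Theorem~\ref{thm:gauss}).
\end{itemize}
For example, the last shuffle gives the optimal regret $O(\sqrt{dT})$ for every VC class and every $d$, although the class and the data are chosen with knowledge of the shuffling procedure.

\paragraph{Unknown Orders} Suppose that the adversary also chooses $\mu$, subject only to its entropy being at least $(1-\alpha)\ln T!$. Thus $\alpha=0$ is the random-order model and $\alpha=1$ is the adversarial one. Every i.i.d.-learnable problem has an algorithm with regret $\alpha T+o(T)$ for all $\alpha$ simultaneously, and the coefficient $\alpha$ is optimal (Theorem~\ref{thm:entropy}). For a class of VC dimension $d$ and infinite Littlestone dimension, the minimax regret with $D$ nats of missing entropy is $\widetilde\Theta(\sqrt{dT}+D)$ (Theorem~\ref{thm:vc}). The case $D=0$ recovers the classification result of \cite{BCC25}, up to logarithmic terms.

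\paragraph{Discussion} Entropy alone says little about the quality of an order. A well-chosen order makes every learnable problem learnable online as soon as its entropy tends to infinity. To guarantee the same for an arbitrary order, a $1-o(1)$ fraction of the full entropy is necessary and sufficient. The deciding property is whether the current item can be hidden in a large set of earlier ones.

\subsection{Our Techniques}

\paragraph{\forget} In uniformly random order, the current item is a uniform element of the set of items seen so far. This property is expensive: Knudsen and Thorup \cite{KT18} proved that backwards analysis, even up to a constant factor, needs $\Omega(T)$ bits of entropy. A learner, however, may discard data. It only has to find a \emph{subset} of the items seen so far in which the current one is uniform.

\paragraph{Duality and Secret Sharing} The best way to discard data solves a linear program, whose dual is the formula for $V_R$. We turn a dual solution into a learning problem by secret-sharing each label among the features of other items. Monotonicity of $\varphi$ is what makes this possible, since every monotone access structure has a secret-sharing scheme \cite{BL88}. Secret sharing was used for a different learning lower bound in \cite{JAD25}.

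\paragraph{Sorting by a Random Projection} We assign well-separated unit vectors in dimension $O(\log T)$ to the items, and sort them along a Gaussian direction. Moving that direction along the vector of the current item makes this item arrive earlier, and has less effect on the others. The use of nearly orthogonal directions comes from the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLN02}. Our construction with few orders uses Behrend's spheres \cite{Beh46}. Ruzsa--Szemer\'edi graphs have similarly replaced a fully symmetric scheme in coded caching \cite{STD17}.

\paragraph{Experts from the Past} For unknown orders, we run exponential weights over the predictors trained on short tuples of past examples. A minimax argument from sample compression \cite{MY16} gives a good predictor for all items that cannot be recognized as recent. Each recognizable item costs the adversary about $\ln T$ nats.

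\subsection{Further Related Work}

\paragraph{Non-uniform Arrival Orders} For the classical secretary problem, $\Theta(\log\log T)$ bits of entropy are necessary and sufficient for constant success probability \cite{KKN15}. Multiple-choice versions are studied in \cite{HKKO21}. These results concern specific problems, whereas our shuffles must work for all learning problems at once.

\paragraph{Learning in Random Order} Besides \cite{BCC25}, uniformly random orders have been studied in online convex optimization \cite{GKL20,SKM21} and for small-loss bounds \cite{SY26}. Permutation arguments also underlie learning with i.i.d.\ features and adversarial labels \cite{LM09,WHGS23,WS26}. The algorithm in Theorem~\ref{thm:vc} is the standard epoch-based cover from that literature. What we add there is its analysis in terms of entropy.

\paragraph{Other Intermediate Models} Smoothed adversaries \cite{HRS21,Bla25} are constrained through the conditional law of each example. Blanchard, Shetty and Rakhlin \cite{BSR26} characterize the constraints of this kind under which all VC classes are learnable. In our model the examples are arbitrary and only their order is constrained.

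\section{Model}
\label{sec:model}

We write $[n]=\{1,\dots,n\}$. The entropy $H$ is measured in nats.

\subsection{Learning Problems}

A \emph{problem} $\cP$ consists of a set $Z$ of examples, a convex set $\cA\subseteq[0,1]^Z$ of actions, a set $\cH\subseteq[0,1]^Z$ of comparators, and a family of \emph{admissible} finite subsets of $Z$ that is closed under taking subsets. The number $a(z)$ is the loss of $a$ on $z$, and convexity means that the learner may randomize. A \emph{dataset} is a finite sequence of examples whose values form an admissible set.

In classification, an example is a pair $(x,y)$ and an action is a randomized classifier, so the prediction may depend on $x$. In the agnostic setting all finite sets are admissible. In the realizable setting, the admissible sets are those on which some comparator has zero loss.

The problem is \emph{learnable} if there are maps $\cI_n:Z^n\to\cA$ and nonnegative numbers $\varepsilon_n\to0$ such that
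\begin{equation}\label{eq:iid}
 \E\big[\cI_n(z_1,\dots,z_n)(z)-h(z)\big]\le\varepsilon_n\qquad\forall h\in\cH,
\end{equation}
whenever $z_1,\dots,z_n,z$ are i.i.d.\ from a distribution supported on an admissible set.

A \emph{profile} is a concave nondecreasing function $R$ on $[0,\infty)$ that is linear on $[0,1]$, with $R(0)=0$ and $R(1)\le1$. Its \emph{rate} $r(x)=R(x)/x$ is nonincreasing and at most $1$. The problem \emph{has profile $R$} if there is a map $\cL$ from multisets of examples to actions such that, for every dataset $z_1,\dots,z_n$,
\begin{equation}\label{eq:loo}
 \sum_{i=1}^n\big(\cL(z_{[n]\setminus\{i\}})(z_i)-h(z_i)\big)\le R(n)\qquad\forall h\in\cH.
\end{equation}
We call $\cL$ a \emph{leave-one-out learner}. Binary classification with VC dimension $d$ has profile $\min\{x,d\}$ in the realizable setting \cite{HLW94}, and profile $\min\{x,C\sqrt{dx}\}$ for an absolute constant $C\ge 1$ in the agnostic setting \cite{DKY25}. The following elementary facts are proved in Appendix~\ref{app:profiles}.

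\begin{lemma}\label{lem:profiles}
A problem is learnable if and only if it has a profile whose rate tends to zero. If $R$ is a profile and, for every horizon $n$, some algorithm has regret at most $R(n)$ in uniformly random order, then the problem has profile $R$.
\end{lemma}

\subsection{Arrival Orders}

Let $\mu$ be a distribution over the permutations of $[T]$. The adversary, who knows $\mu$, fixes a dataset $z_1,\dots,z_T$, and then $\pi\sim\mu$ is drawn. We refer to the indices $i\in[T]$ as \emph{items}. In round $t$, the learner chooses $a_t\in\cA$ and then observes $z_{\pi(t)}$. Its regret is
\[
 \E\Big[\sum_{t=1}^T a_t(z_{\pi(t)})\Big]-\inf_{h\in\cH}\sum_{i=1}^T h(z_i).
\]
An \emph{informed} learner knows $\mu$ and is told the index $\pi(t)$ at the start of round $t$. We write $\Reg(\cP,\mu)$ for the infimum, over informed learners, of the worst-case regret over datasets. A \emph{blind} learner knows only $\cP$ and $T$, and sees only the examples. The usual random-order model has $\mu=\unif$ and a blind learner. Throughout, $P_i$ is the random set consisting of $i$ and all items that arrive before it.

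\section{A General Template: \forget}
\label{sec:template}

A \emph{forgetting rule} for $\mu$ is a collection of random sets $S_1,\dots,S_T$, jointly distributed with $\pi$, such that $i\in S_i\subseteq P_i$. The rule is \emph{fair} if there are numbers $w(S)$ such that
\[
 \Pb[S_i=S]=w(S)\qquad\text{for all } i\in S\subseteq[T].
\]
In words, each set is used equally often by each of its members. The \emph{cost} of a fair rule for a profile $R$ is
\[
 \sum_{S}w(S)R(|S|)=\sum_{i=1}^T\E[r(|S_i|)].
\]

\begin{algorithm}[h!]
\caption*{The \forget{} Template}
\begin{algorithmic}
\STATE \textbf{Input:} leave-one-out learner $\cL$, fair forgetting rule for $\mu$
\FOR{$t=1,\dots,T$}
 \STATE Receive the index $i=\pi(t)$
 \STATE Draw $S_i$ from its conditional law given $P_i$ \hfill\COMMENT{Forget the rest of the past}
 \STATE Play $\cL(z_{S_i\setminus\{i\}})$ and observe $z_i$
\ENDFOR
\end{algorithmic}
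\end{algorithm}

Since $\cA$ is convex, the learner may also average over $S_i$ instead of sampling it.

\begin{lemma}\label{lem:template}
On any problem with profile $R$, the regret of \forget{} is at most the cost of the rule.
\end{lemma}
\begin{proof}
Every item arrives exactly once. By fairness, the regret against $h\in\cH$ equals
\[
 \sum_S w(S)\sum_{i\in S}\big(\cL(z_{S\setminus\{i\}})(z_i)-h(z_i)\big),
\]
and the inner sum is at most $R(|S|)$ by \eqref{eq:loo}.
\end{proof}

\section{The Exact Regret of Every Order}
\label{sec:exact}

We now show that the template is optimal for every $\mu$. An \emph{$R$-charge} is a function $\varphi(S,i)\ge0$, defined for $i\in S\subseteq[T]$, such that
\[
 \varphi(P,i)\le\varphi(S,i)\quad\text{for } i\in S\subseteq P,
 \qquad\text{and}\qquad
 \sum_{i\in S}\varphi(S,i)\le R(|S|)\quad\text{for all } S.
\]
Note that $\varphi(S,i)\le\varphi(\{i\},i)\le1$. Let $V_R(\mu)$ be the maximum of $\sum_i\E[\varphi(P_i,i)]$ over all $R$-charges.

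\begin{theorem}\label{thm:exact}
For every distribution $\mu$ over orders and every profile $R$, the minimum cost of a fair rule is $V_R(\mu)$, and
\[
 \sup_{\cP\text{ with profile }R}\Reg(\cP,\mu)=V_R(\mu).
\]
The lower bound holds even if the learner knows the whole order in advance.
\end{theorem}

\begin{proof}
Consider the following linear program, with nonnegative variables $w(S)$ and $f(i,P,S)$ for $i\in S\subseteq P\subseteq[T]$:
\[
 \min\ \sum_S w(S)R(|S|)\quad\text{s.t.}\quad
 \sum_S f(i,P,S)=\Pb[P_i=P],\qquad \sum_P f(i,P,S)\le w(S).
\]

\begin{claim}
The value of the program is the minimum cost of a fair rule, and it equals $V_R(\mu)$.
\end{claim}
\begin{proof}
Fair rules correspond to the feasible solutions in which all inequalities are tight, through $f(i,P,S)=\Pb[P_i=P,\,S_i=S]$. Among the optimal solutions, take one that minimizes $\sum_S w(S)|S|$. Suppose that the inequality for $(S,i)$ has slack $s>0$. Decrease $w(S)$ by $s$ and increase $w(S\setminus\{i\})$ by $s$. For every $j\in S\setminus\{i\}$ and every $P$, move an $s/w(S)$ fraction of $f(j,P,S)$ to $f(j,P,S\setminus\{i\})$, where $w(S)$ is the old value. The new solution is feasible. It is optimal because $R$ is nondecreasing, and it has a smaller value of $\sum_S w(S)|S|$. This contradiction shows that all inequalities are tight.

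The dual program has variables $\psi(P,i)$ and $\varphi(S,i)\ge0$. It maximizes $\sum_i\E[\psi(P_i,i)]$ subject to $\psi(P,i)\le\varphi(S,i)$ for $i\in S\subseteq P$ and to $\sum_{i\in S}\varphi(S,i)\le R(|S|)$. Every charge is feasible, with $\psi=\varphi$. Conversely, at an optimum we may take $\psi(P,i)=\min_{S:\,i\in S\subseteq P}\varphi(S,i)$, and this $\psi$ is a charge. Strong duality concludes the proof.
\end{proof}

Together with Lemma~\ref{lem:template}, this gives the upper bound. For the lower bound, fix a charge $\varphi$ and an integer $q\ge2$. Let $v_1<\dots<v_N\le1$ be the positive values of $\varphi$, and set $v_0=0$. We generate a random dataset $z_i=(x_i,y_i)$, $i\in[T]$, as follows.
\begin{itemize}
\item The labels $y_i=(y_{i,1},\dots,y_{i,N})$ are independent and uniform in $\mathbb Z_q^N$.
\item For each triple $(S,i,l)$ with $i\in S$ and $\varphi(S,i)<v_l$, we independently draw $|S|$ \emph{shares} in $\mathbb Z_q$, uniformly subject to having sum $y_{i,l}$. Each member of $S$ receives one of them.
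\item The feature $x_j$ consists of the index $j$ and all shares received by $j$, each marked with its triple.
\end{itemize}
The loss of predicting $\hat y$ on label $y$ is $\sum_l(v_l-v_{l-1})\mathbb I\{\hat y_l\ne y_l\}\in[0,1]$. The actions and the comparators are all randomized maps from features to labels. A set is admissible if it is contained in one possible outcome $\{z_1,\dots,z_T\}$. Features contain their index, so the best comparator has zero loss on every dataset.

\begin{claim}
This problem has profile $R$.
\end{claim}
\begin{proof}
Suppose that $\cL$ is given examples with index set $I$, and must predict on a feature with index $i$. If $i\in I$, it copies the label. Otherwise, it sets $S=I\cup\{i\}$ and adds up the shares to recover $y_{i,l}$ for every $l$ with $\varphi(S,i)<v_l$. Its loss is then at most
\[
 \sum_{l:\,v_l\le\varphi(S,i)}(v_l-v_{l-1})=\varphi(S,i).
\]
On a dataset of length $n$ with index set $S$, repeated examples cost nothing. The total loss is therefore at most $\sum_{i\in S}\varphi(S,i)\le R(|S|)\le R(n)$.
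\end{proof}

\begin{claim}\label{cl:hiding}
Every learner has expected loss at least $(1-1/q)\sum_i\E[\varphi(P_i,i)]$ on the random dataset.
\end{claim}
\begin{proof}
Fix the order, an item $i$, and an index $l$ with $v_l\le\varphi(P_i,i)$. If $y_{i,l}$ was shared among $S$, then $\varphi(S,i)<\varphi(P_i,i)$, and monotonicity gives $S\not\subseteq P_i$. Thus the features of the items in $P_i$ miss at least one share from every sharing of $y_{i,l}$. It follows that $y_{i,l}$ is uniform given these features and the earlier labels, so it is mispredicted with probability $1-1/q$. Summing over $l$ and $i$ proves the claim.
\end{proof}

Hence $\Reg(\cP,\mu)\ge(1-1/q)V_R(\mu)$ when $\varphi$ is optimal. Letting $q\to\infty$ concludes the proof.
\end{proof}

For the uniform shuffle, the rule $S_i=P_i$ is fair. On the other hand, $\varphi(S,i)=r(|S|)$ is a charge, and it has the same value under every order. Therefore
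\begin{equation}\label{eq:unif}
 V_R(\unif)=\sum_{t=1}^T r(t)\le V_R(\mu)\qquad\text{for every }\mu.
\end{equation}
This sum is at most $(1+\ln T)R(T)$, and it is at most $CT^\beta/\beta$ when $R(x)\le Cx^\beta$ with $\beta\in(0,1]$.

\subsection{Which Orders Make Every Problem Learnable}

For $k\ge1$, a \emph{$k$-selector} $c$ picks one element $c(S)\in S$ from every set $S$ of $k+1$ items. An item $i\in P$ is a \emph{record of $P$} if no $(k+1)$-set $S\subseteq P$ has $c(S)=i$. For instance, if $k=1$ and $c$ picks the lower of two items in a fixed ranking, then $i$ is a record of $P_i$ exactly when it beats all earlier items. The expected number of \emph{$k$-records} is
\[
 \Rec_k(\mu)=\max_{k\text{-selectors }c}\ \sum_{i=1}^T\Pb[i\text{ is a record of }P_i].
\]

Recall that a \emph{partial concept class} is a class of binary classifiers that may be undefined on some points. It shatters a set if every labeling of the set is realized by a classifier defined on all of it. Partial classes of finite VC dimension are learnable, in both the realizable and the agnostic setting \cite{AHHM21}.

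\begin{corollary}\label{cor:records}
For a sequence $(\mu_T)$ of distributions over orders, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Reg(\cP,\mu_T)=o(T)$ for every learnable problem $\cP$.
\item[(ii)] $\Reg(\cP,\mu_T)=o(T)$ for realizable classification with every partial class of finite VC dimension.
\item[(iii)] $\Rec_k(\mu_T)=o(T)$ for every fixed $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (ii) is a special case of (i).

To see that (ii) implies (iii), fix $k$ and an optimal selector $c$ for $\mu_T$. Let $\varphi(P,i)$ be the indicator that $i$ is a record of $P$. It does not increase with $P$. A set $P$ has at most $k$ records, since $c$ would pick one element among any $k+1$ of them. So $\varphi$ is a charge for the profile $\min\{x,k\}$. Apply the construction of Theorem~\ref{thm:exact} with $q=2$. Each outcome defines a partial classifier $x_i\mapsto y_i$. Any $k+1$ features in its domain, with index set $S$, determine the label of $c(S)$ through their shares, so they are not shattered. Write $T$ into the features, and take the union of these classes over all $T$. The union has VC dimension at most $k$, and its regret is at least $\Rec_k(\mu_T)/2$ by Claim~\ref{cl:hiding}.

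To see that (iii) implies (i), take a profile $R$ of $\cP$ with $r(x)\to0$ (Lemma~\ref{lem:profiles}) and an optimal charge $\varphi$. For $|S|=k+1$, let $c(S)$ minimize $\varphi(S,\cdot)$, so that $\varphi(S,c(S))\le r(k+1)$. By monotonicity, $\varphi(P_i,i)\le r(k+1)$ unless $i$ is a record of $P_i$. Hence
\[
 \Reg(\cP,\mu_T)\le V_R(\mu_T)\le\Rec_k(\mu_T)+T\,r(k+1).
\]
Divide by $T$, let $T\to\infty$, and then let $k\to\infty$.
\end{proof}

\section{Orders with Little Randomness}
\label{sec:low}

For ordinary (total) classes of VC dimension $d$, limited independence and a union bound over the labelings already reduce the randomness to $d\cdot\mathrm{polylog}\,T$ bits. A dependence on $d$ is unavoidable for the empirical risk minimizer of \cite{BCC25}. Indeed, given $M$ orders, take $T$ distinct points labeled $0$, and the class formed by the empty set and all suffixes of these orders. Its VC dimension is at most $\log_2(MT+1)$. In every round, the suffix that starts at the current point has zero empirical risk and makes a mistake. We show that \forget{} needs no dependence on the problem at all.

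\subsection{Each Order Is Worth About One Sample}

\begin{theorem}\label{thm:few}
Let $2\le M\le T$. Every distribution $\mu$ supported on at most $M$ orders has $V_R(\mu)\ge T\,r(M)$. There is an explicit such distribution that satisfies, for every profile $R$,
\[
 V_R(\mu)\le 2T\,r(M/\lambda),\qquad\text{where }\lambda=2^{O(\sqrt{\log M})}.
\]
\end{theorem}
\begin{proof}
For the lower bound, let $\varphi(S,i)=r(M)$ if $i$ is the last item of $S$ in one of the $M$ orders, and $\varphi(S,i)=0$ otherwise. This function does not increase with $S$, and its sum over $i\in S$ is at most $\min\{M,|S|\}\,r(M)\le R(|S|)$. It is thus a charge, and $\varphi(P_i,i)=r(M)$ always.

For the upper bound, assume first that $T=M$, and identify the items with $\mathbb Z_M$. Let $\ell=\lceil\sqrt{\log_2M}\rceil$. For an integer $0\le v<M$, let $\vec v$ be the vector of its $\ell$ digits in base $2^\ell$. List these integers as $v_1,\dots,v_M$ by nondecreasing $\|\vec v\|_2$. The order is
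\[
 \pi(t)=s+v_t \pmod M,\qquad s\text{ uniform in }\mathbb Z_M.
\]

Put two integers in the same class if their digit vectors have the same norm and agree coordinatewise modulo $2$. There are at most $\lambda=\ell4^\ell\cdot2^\ell$ classes. If $v\ne v'$ are in the same class, then $(v+v')/2$ is an integer below $M$ with digit vector $(\vec v+\vec v\,')/2$. By strict convexity this vector has norm less than $\|\vec v\|_2$, so $(v+v')/2$ is listed before $v$. Therefore, when item $i=s+v$ arrives and $v$ belongs to class $C$, we may take
\[
 S_i=\Big\{s+\frac{v+v'}2: v'\in C\Big\}\subseteq P_i.
\]
This set contains $i$ and has $|C|$ elements.

To check fairness, fix $v_C\in C$ and let $C'=\{(v'-v_C)/2:v'\in C\}$. For each $v\in C$, the residue $b=s+(v+v_C)/2$ is uniform, and we have $S_i=b+C'$ and $i=b+(v-v_C)/2$. For a fixed $b$, each element of $b+C'$ arises in this way from exactly one $v\in C$. Hence, for every $i\in S$,
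\[
 \Pb[S_i=S]=\sum_C\Pb_{b}[b+C'=S],
\]
which does not depend on $i$. The cost is $\sum_CR(|C|)\le\lambda R(M/\lambda)=M\,r(M/\lambda)$, by concavity.

For general $T$, split the items into $\lceil T/M\rceil\le2T/M$ groups of size $M$, padding the last group with dummy items. Present the groups one after another, with the same shift $s$. Deleting the dummies from the order and from the sets $S_i$ preserves fairness and does not increase the cost. Theorem~\ref{thm:exact} concludes the proof.
\end{proof}

In particular, $T$ orders preserve the exponent of every random-order regret bound. There is a matching lower bound in terms of entropy, which holds for ordinary thresholds. Some order has probability at least $e^{-H(\mu)}$, and the adversary can arrange a random binary search along it. Every learner then makes at least
\begin{equation}\label{eq:thresholds}
 e^{-H(\mu)}\,T/2
\end{equation}
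expected mistakes on some realizable dataset. So $T^{o(1)}$ mistakes require $H(\mu)\ge(1-o(1))\ln T$, and regret $\widetilde O(\sqrt T)$ requires $H(\mu)=\Omega(\log T)$.

\subsection{Sorting by a Random Projection}

We now remove the factor $2^{O(\sqrt{\log T})}$. Say that $\mu$ has \emph{overhead} $\lambda\ge1$ if
\[
 V_R(\mu)\le 1+\int_0^T r(x/\lambda)\,dx\qquad\text{for every profile }R.
\]
By \eqref{eq:unif} and the monotonicity of $r$, this implies $V_R(\mu)\le\lambda V_R(\unif)+\lambda+1$. For agnostic classification it gives regret $O(\sqrt{\lambda dT})$.

\begin{theorem}\label{thm:gauss}
There is a distribution over orders that is generated from $O(\log T)$ fair bits and has overhead $O(\log^3T)$. For every $\varepsilon\in(0,1]$, there is one that is generated from $O_\varepsilon(\log T\log\log T)$ fair bits and has overhead $1+\varepsilon$.
\end{theorem}

The main step is the following lemma. It applies to any jointly Gaussian standard scores whose correlations are bounded away from $1$, and it tolerates small sorting errors.

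\begin{lemma}\label{lem:gauss}
Let $0\le\rho<\sigma<1$ and $L\ge1$, and set
\[
 \theta_0=\sqrt{2\ln T},\qquad \eta=\frac{\sigma-\rho}{\theta_0+2},\qquad \kappa=e^{-\sigma L}-e^{-L}.
\]
Let $u_1,\dots,u_T\in\mathbb R^m$ be unit vectors with $\scalar{u_i}{u_j}\le\rho$ for $i\ne j$, and let $g\sim\mathcal N(0,I_m)$. Suppose that the order is a function of $g$ in which $j$ precedes $i$ whenever $\scalar{u_j}{g}>\scalar{u_i}{g}+\eta$. Then there is a fair rule whose cost is at most $\int_0^T r(\kappa x)\,dx$ for every profile.
\end{lemma}
\begin{proof}
Let $Q(\theta)=\Pb[\mathcal N(0,1)>\theta]$. For $\theta\le\theta_0$, define $\Delta=\Delta(\theta)>0$ by $Q(\theta+\Delta)=e^{-L}Q(\theta)$. Consider the window
\[
 W(\theta)=(\theta+\sigma\Delta,\ \theta+\Delta],
\]
and let $p(\theta)$ be its standard Gaussian measure.

\begin{claim}\label{cl:window}
For $\theta\le\theta_0$, we have $p(\theta)\ge\kappa Q(\theta)$ and $(\sigma-\rho)\Delta\ge\eta$.
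\end{claim}
\begin{proof}
Since $Q$ is log-concave, $Q(\theta+\sigma\Delta)\ge Q(\theta)^{1-\sigma}Q(\theta+\Delta)^\sigma=e^{-\sigma L}Q(\theta)$. This gives the first bound. The standard estimate of the Gaussian hazard rate is $-(\ln Q)'(x)\le\max\{x,0\}+1$. If $\Delta\le1$, integrating it over $[\theta,\theta+\Delta]$ gives $1\le L\le\Delta(\theta_0+2)$. So $\Delta\ge1/(\theta_0+2)$ in all cases.
\end{proof}

\emph{The rule.} When item $i$ arrives, let $\theta=\scalar{u_i}{g}$. If $\theta>\theta_0$, take $S_i=\{i\}$. Otherwise, draw a standard Gaussian $\theta'$ conditioned on $W(\theta)$, and set
\[
 g'=g+(\theta'-\theta)u_i,\qquad S_i=S_\theta(g'),\qquad\text{where } S_\theta(y)=\{j:\scalar{u_j}{y}\in W(\theta)\}.
\]
Then $i\in S_i$. Since $0<\theta'-\theta\le\Delta$, any other $j\in S_i$ satisfies
\[
 \scalar{u_j}{g}=\scalar{u_j}{g'}-(\theta'-\theta)\scalar{u_i}{u_j}>\theta+\sigma\Delta-\rho\Delta\ge\theta+\eta .
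\]
Thus $j$ has already arrived, and $S_i\subseteq P_i$.

\emph{Fairness.} Let $y\sim\mathcal N(0,I_m)$. The component of $g$ orthogonal to $u_i$ is independent of $\theta$. Hence, given $\theta\le\theta_0$, the vector $g'$ is distributed as $y$ conditioned on $i\in S_\theta(y)$. This event has probability $p(\theta)$ for every $i$. So, for $i\in S$,
\begin{equation}\label{eq:fair}
 \Pb\big[S_i=S\ \big|\ \scalar{u_i}{g}=\theta\big]=\frac{\Pb[S_\theta(y)=S]}{p(\theta)}.
\end{equation}
Neither the right-hand side nor the law of $\scalar{u_i}{g}$ depends on $i$. The case $\theta>\theta_0$ produces only singletons, for which fairness is automatic. The rule is therefore fair.

\emph{Cost.} For $\theta\le\theta_0$, \eqref{eq:fair}, Jensen's inequality and Claim~\ref{cl:window} give
\[
 \sum_{i=1}^T\E\big[r(|S_i|)\ \big|\ \scalar{u_i}{g}=\theta\big]
 =\frac{\E[R(|S_\theta(y)|)]}{p(\theta)}
 \le\frac{R(Tp(\theta))}{p(\theta)}
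 \le T\,r(\kappa TQ(\theta)).
\]
For $\theta>\theta_0$, the left-hand side is $T\,r(1)$. This equals $T\,r(\kappa TQ(\theta))$, because $Q(\theta)\le1/T$ and $r$ is constant on $(0,1]$. Finally, $Q(\theta)$ is uniform on $(0,1)$ when $\theta$ is standard Gaussian. Averaging over $\theta$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume that $T$ is large. Given vectors as in Lemma~\ref{lem:gauss}, round each coordinate of $g$ to the nearest multiple of $\eta/\sqrt m$. This gives $\hat g$ with $\|\hat g-g\|_2\le\eta/2$. Sort the items by decreasing $\scalar{u_i}{\hat g}$, breaking ties by index. This order satisfies the assumption of the lemma.

Let $B=\sqrt{2\ln(4mT)}$. Except with probability $1/(2T)$, we have $\|g\|_\infty\le B$, and then the order is one of at most $M=(2B\sqrt m/\eta+2)^m$ possibilities. Let $b=\lceil\log_2(2MT)\rceil$. Round the probabilities of these orders down to multiples of $2^{-b}$, and give all remaining mass to a fixed order. The resulting distribution $\mu$ is generated from
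\[
 b=O\Big(\log T+m\log\frac{m\log T}{\sigma-\rho}\Big)
\]
fair bits, and it is within total variation distance $1/T$ of the original one. Charges take values in $[0,1]$, so $V_R$ changes by at most $1$. By Theorem~\ref{thm:exact}, $\mu$ has overhead $1/\kappa$. It remains to choose the vectors.

For the first statement, let $q=\lceil\ln T\rceil$ and $\ell=\lceil\ln T/\ln q\rceil$. Assign distinct strings $v\in\mathbb Z_q^\ell$ to the items, and use the unit vectors
\[
 \ell^{-1/2}\big(\cos(2\pi v_j/q),\ \sin(2\pi v_j/q)\big)_{j\in[\ell]}\in\mathbb R^{2\ell}.
\]
Since $1-\cos(2\pi/q)\ge8/q^2$, their inner products are at most $\rho=1-\gamma$, where $\gamma=8/(q^2\ell)$. Take $\sigma=1-\gamma/2$ and $L=1$. Then $\kappa\ge\gamma/6$, so the overhead is $O(\log^3T)$. Moreover, $m=2\ell=O(\log T/\log\log T)$, so $b=O(\log T)$.

For the second statement, let $\rho=(\varepsilon/6)^2$ and $m=\lceil4\rho^{-2}\ln T\rceil$. Two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $\rho$ with probability at most $e^{-m\rho^2/2}\le T^{-2}$. So suitable vectors exist, by a union bound. Take $\sigma=2\rho$ and $L=\rho^{-1/2}$. Then
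\[
 \kappa\ge1-3\sqrt\rho=1-\varepsilon/2\ge\frac1{1+\varepsilon},
\]
and $b=O_\varepsilon(\log T\log\log T)$.
\end{proof}

Through the definition of $V_R$, the theorem also says something outside learning. For costs that do not increase as the set grows, the bounds of backwards analysis hold up to a factor $1+\varepsilon$ and an additive constant with $O_\varepsilon(\log T\log\log T)$ random bits. For general costs, $\Omega(T)$ bits are necessary \cite{KT18}.

\section{Unknown Orders with High Entropy}
\label{sec:high}

In this section, the learner is blind and the adversary chooses $\mu$. We write $D(\mu)=\ln T!-H(\mu)$ for the missing entropy.

\begin{theorem}\label{thm:entropy}
Every learnable problem has a blind learner whose regret is at most
\[
 \frac{D(\mu)}{\ln T!}\cdot T+o(T),
\]
uniformly over datasets and distributions $\mu$. Conversely, there is a learnable problem $\cP$ such that, for every $\alpha\in[0,1]$ and every $T$, some $\mu$ with $D(\mu)\le\alpha\ln T!$ has $\Reg(\cP,\mu)\ge\alpha T-o(T)$.
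\end{theorem}

We start with a way to charge unlikely events to the missing entropy. Split the rounds into fixed consecutive blocks. Let $B_j$ be the set of items in block $j$, and let $U_j=B_1\cup\dots\cup B_j$. We write $\E_{\unif}[\,\cdot\mid U_j]$ for the expectation when $B_j$ is replaced by a uniform subset of $U_j$ of the same size.

\begin{lemma}\label{lem:charge}
If each $Y_j$ is a real function of $(U_j,B_j)$, then
\[
 \sum_j\E[Y_j]\le D(\mu)+\sum_j\E\big[\ln\E_{\unif}[e^{Y_j}\mid U_j]\big].
\]
\end{lemma}
\begin{proof}
Gibbs' inequality, applied conditionally on $U_j$, gives
\[
 \E[Y_j]+H(B_j\mid U_j)\le\ln\binom{|U_j|}{|B_j|}+\E\big[\ln\E_{\unif}[e^{Y_j}\mid U_j]\big].
\]
Revealing the blocks from last to first shows that $H(\mu)\le\sum_j(H(B_j\mid U_j)+\ln|B_j|!)$. The claim follows by summing over $j$, since $T!=\prod_j\binom{|U_j|}{|B_j|}|B_j|!$.
\end{proof}

We also use the fact that exponential weights over $N$ experts, with losses in $[0,1]$, has regret at most $\sqrt{(b/2)\ln N}$ on every sequence of $b$ rounds \cite[Theorem 2.2]{CL06}.

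\subsection{General Problems}

\begin{algorithm}[h!]
\caption*{\textsc{Experts-from-the-Past}}
\begin{algorithmic}
\STATE \textbf{Input:} i.i.d.\ learner $\cI_n$ with $n\ge2$, horizon $T$
\STATE Split the rounds into blocks of length $b=\lceil n^3\ln T\rceil$ \hfill\COMMENT{The last may be shorter}
\STATE Play arbitrarily in the first block
\FOR{each later block}
 \STATE Create the expert $\cI_n(\tau)$ for every $n$-tuple $\tau$ of examples from earlier blocks
 \STATE Run exponential weights over these experts until the end of the block
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\Lambda=T/(bn^3(1+\ln T))$, and assume that $\Lambda\ge e$. We show that the algorithm above has regret at most
\begin{equation}\label{eq:blind}
 \frac{D(\mu)}{\ln\Lambda}+T\Big(\varepsilon_n+\frac4n\Big).
\end{equation}
Fix the dataset and $h\in\cH$. The items that can be recognized as recent, given $U_j$, are
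\[
 W_j=\{i\in U_j:\Pb[i\in B_j\mid U_j]>n^{-2}\}.
\]
These conditional probabilities sum to $|B_j|$, so $|W_j|\le bn^2$. Let $X_j=|B_j\cap W_j|$.

\begin{claim}\label{cl:expert}
In each block $j\ge2$, the expected loss of the best expert exceeds that of $h$ by at most $\E[X_j]+|B_j|(\varepsilon_n+1/n)$.
\end{claim}
\begin{proof}
Condition on $U_j$, and let $U'=U_j\setminus W_j$. If $U'$ is empty, then $X_j=|B_j|$ and there is nothing to prove. Otherwise, consider the finite zero-sum game in which the maximizer picks $i\in U'$, the minimizer picks $\tau\in(U')^n$, and the payoff is $\cI_n(z_\tau)(z_i)-h(z_i)$. Against any distribution of $i$, drawing $\tau$ i.i.d.\ from that distribution gives payoff at most $\varepsilon_n$, by \eqref{eq:iid}. The minimax theorem yields a distribution $\nu$ on $(U')^n$ such that
\[
 \E_{\tau\sim\nu}[\cI_n(z_\tau)(z_i)]-h(z_i)\le\varepsilon_n\qquad\text{for every } i\in U'.
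\]
Draw $\tau\sim\nu$, independently of the order given $U_j$. On the block, the expected loss of $\cI_n(z_\tau)$ exceeds that of $h$ by at most $|B_j|\varepsilon_n+\E[X_j\mid U_j]$. This action is one of the experts unless $\tau$ contains an item of $B_j$. That happens with probability at most $n\cdot n^{-2}$, and then replacing the action by any expert costs at most $|B_j|$.
\end{proof}

\begin{claim}\label{cl:recent}
$\sum_j\E[X_j]\le D(\mu)/\ln\Lambda+T/n$.
\end{claim}
\begin{proof}
Let $p_j=|B_j|/|U_j|$. A uniform subset of $U_j$ of size $|B_j|$ contains a fixed set $F$ with probability at most $p_j^{|F|}$. Therefore
\[
 \E_{\unif}[\Lambda^{X_j}\mid U_j]\le\sum_{F\subseteq W_j}\big((\Lambda-1)p_j\big)^{|F|}\le\exp(\Lambda p_jbn^2).
\]
We have $\sum_jp_j\le1+\ln T$. Lemma~\ref{lem:charge} with $Y_j=X_j\ln\Lambda$ thus gives $\ln\Lambda\cdot\sum_j\E[X_j]\le D(\mu)+T/n$.
\end{proof}

The first block costs at most $|B_1|=X_1$. Exponential weights adds at most $(2T/b)\sqrt{(b/2)n\ln T}\le\sqrt2\,T/n$ over all blocks. Together with Claims~\ref{cl:expert} and~\ref{cl:recent}, this proves \eqref{eq:blind}. Now take $n=\lceil\ln T\rceil$. Then $\ln\Lambda=(1-o(1))\ln T$, and the upper bound follows from $D(\mu)\le\ln T!\le T\ln T$.

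For the lower bound, consider predicting the next symbol of a string of natural numbers, with the zero-one loss and with all randomized predictors as comparators. A set is admissible if all its examples have the form $(\omega_1\cdots\omega_{t-1},\ \omega_t)$ for one infinite string $\omega$. A longest example of a dataset determines all the other labels. Hence the problem has profile $\min\{x,1\}$, and it is learnable.

Let $s=\lfloor\alpha\ln T!/\ln T\rfloor=\alpha T-o(T)$. Let $\mu$ present the items $1,\dots,s$ first, in this order, and shuffle the rest uniformly. Then $D(\mu)\le s\ln T\le\alpha\ln T!$. Take $z_t=(\omega_1\cdots\omega_{t-1},\omega_t)$, where the symbols are independent and uniform in $[q]$. Every learner has expected loss at least $(1-1/q)s$ in the first $s$ rounds, while the best comparator has zero loss. Letting $q\to\infty$ gives $\Reg(\cP,\mu)\ge s$.
\end{proof}

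If $\varepsilon_n$ decays polynomially, then \eqref{eq:blind} with $n=\lceil T^{1/13}\rceil$ gives regret $2D(\mu)/\ln T+T^{1-\Omega(1)}$.

\subsection{Classification}

For ordinary binary classification, the stochastic rate survives as well.

\begin{theorem}\label{thm:vc}
Consider agnostic binary classification with a total class of VC dimension $1\le d\le T$. Some blind learner has regret $O(\sqrt{dT\log T}+d\log^2T+D(\mu))$ for every $\mu$. If the class has infinite Littlestone dimension and $0\le D\le\ln T!$, then every blind learner has regret $\Omega(\sqrt{dT}+D/\log T)$ for some $\mu$ with $D(\mu)\le D$.
\end{theorem}
\begin{proof}
Use blocks with $|U_j|=\min\{2^{j-1},T\}$, so that $|B_j|\le|U_j|/2$ for $j\ge2$. The first block costs at most $1$. At the start of each later block, choose one classifier for each labeling that the class induces on the past features, and run exponential weights over them. There are at most $(T+1)^d$ such classifiers by the Sauer--Shelah lemma, so this costs $O(\sqrt{dT\log T})$ in total.

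Fix a comparator $h$. Let $\mathcal F_j$ be the family of sets $\{i\in U_j:h'(x_i)\ne h(x_i)\}$, where $h'$ ranges over the class. Let $X_j$ be the largest size of a member of $\mathcal F_j$ contained in $B_j$. The expert that agrees with $h$ on the past differs from it on at most $X_j$ items of the block. For $j\ge2$,
\[
 \E_{\unif}[2^{X_j}\mid U_j]\le\sum_{F\in\mathcal F_j}2^{|F|}\,2^{-|F|}\le(T+1)^d .
\]
Lemma~\ref{lem:charge}, with $Y_1=0$ and $Y_j=X_j\ln2$ otherwise, gives $\sum_{j\ge2}\E[X_j]=O(D(\mu)+d\log^2T)$.

For the lower bound, the classical $\Omega(\sqrt{dT})$ bound for i.i.d.\ data applies to the uniform shuffle, because i.i.d.\ data is a mixture of uniformly shuffled datasets. For the other term, let $s=\lfloor D/\ln T\rfloor$, and use the distribution $\mu$ from the previous proof that fixes the first $s$ items. Take the dataset along a uniformly random path of a shattered tree of depth $T$. It is realizable, and every learner makes $s/2$ expected mistakes in the first $s$ rounds.
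\end{proof}

Combining Theorems~\ref{thm:entropy} and~\ref{thm:vc}, a class of finite VC dimension and infinite Littlestone dimension has sublinear regret against all orders with missing entropy at most $D$ if and only if $D=o(T\log T)$.

\section{Conclusion and Further Directions}

With full feedback, the worst-case regret of a known arrival order is the cost of its best fair forgetting rule. Good rules exist for orders with logarithmic entropy. For an unknown order, the fraction of rounds that can be lost equals the fraction of entropy that is missing.

Three questions remain open. We do not know whether $O(\log T)$ bits suffice for constant overhead. The record condition of Corollary~\ref{cor:records} is sufficient for total binary classes, but our proof of necessity uses partial ones, so we do not characterize the orders that work for total classes alone. Finally, \forget{} reuses past examples freely, and partial feedback would require a different approach.

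\appendix

\section{Profiles and the Standard Input Models}
\label{app:profiles}

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
Suppose that the problem has profile $R$. Apply \eqref{eq:loo} to $n+1$ i.i.d.\ examples and take expectations. By exchangeability, $\cI_n=\cL$ satisfies \eqref{eq:iid} with $\varepsilon_n=r(n+1)$.

Conversely, suppose that \eqref{eq:iid} holds. Given $n-1\ge1$ examples, let $\cL$ be the average output of $\cI_m$ on $m$ independent uniform draws from them. Fix a dataset of length $n$, and leave out a uniform index. The $m$ training indices and the omitted index are distributed as $m+1$ independent uniform indices, conditioned on the last one differing from all the others. This event has probability at least $1-m/n$. So the conditioning changes the expected loss of the learner by at most $m/n$, and it does not change that of a comparator. The left-hand side of \eqref{eq:loo} is therefore at most $n\varepsilon_m+m$, and it is always at most $n$. Choosing the best $m$ for each $n$ gives the profile
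\[
 R(x)=\min\Big\{x,\ \min_{m\ge1}(x\varepsilon_m+m)\Big\},
\]
whose rate tends to zero.

Finally, take an algorithm with random-order regret at most $R(n)$ at horizon $n$. Given $n-1$ examples, choose $t\in[n]$ uniformly, feed the algorithm $t-1$ of them drawn without replacement, and let $\cL$ be the expectation of its next action. When the omitted example is uniform, the examples fed to the algorithm, followed by the omitted one, form the first $t$ rounds of a uniformly random order. The left-hand side of \eqref{eq:loo} thus equals the regret of the algorithm against $h$.
\end{proof}

\end{document}
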